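\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[english]{babel}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{{\bf A short proof of consistency for exact balanced random imputation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Random imputation is meant to reproduce the distribution of a partly missing survey variable, but it adds noise to the estimated total. The exact balanced imputation of Chauvet and Do Paco (2016) removes this noise by means of the flight phase of the cube method. We give a short and elementary proof of their consistency results. The total and the distribution function are handled by a single variance computation, in which the terms are grouped by donor. For the distribution function, the original statement needs a qualification: we show that it is false for some choices of directions in the flight phase. We give a necessary and sufficient condition for it to hold, and we verify this condition for directions involving few non-respondents and for uniformly random directions.
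\end{abstract}

\section{Introduction} \label{sec:intro}

\noindent In most surveys, some of the sampled units leave part of the questionnaire unanswered, and the gaps are filled by imputation. The completed file then serves to estimate both totals and features of the distribution, such as quantiles. Imputing a regression prediction is adequate for the first purpose, but not for the second. Adding a randomly drawn residual restores the dispersion of the variable, at the price of an imputation variance. \\

\noindent Balanced imputation reduces this variance by drawing the residuals under constraints (Kalton and Kish, 1984; Chauvet et al., 2011; Hasler and Till\'e, 2014). Chauvet and Do Paco (2016) cancel it for the total, by stopping the cube method of Deville and Till\'e (2004) at the end of its flight phase. Their main results are the mean-square consistency of the imputed total and the $L_1$-consistency of the imputed distribution function. For the latter, they compare their procedure with that of Chauvet et al.\ (2011), and refer for the essential step to the proof of Theorem 2 in that article. Gelein and Chauvet (2019) obtain similar results for zero-inflated data with independent draws, and leave their balanced version open because of the dependence between the draws. \\

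\noindent In this work, we give a direct proof, which uses no result from these articles. It rests on three observations. If the true regression coefficient is used and the imputation is averaged out, any estimated mean is a sum of independent terms, one for each donor. Estimating the coefficient moves all the candidate values by a uniformly small amount, which for a distribution function amounts to moving its argument. Finally, if a step of the flight phase involves at most $b$ non-respondents, then the variance of a sum over the non-respondents is at most $b$ times the sum of the variances. \\

\noindent One qualification cannot be avoided. The flight phase described by Chauvet and Do Paco (2016) may move in any direction compatible with the constraints. Their results on the regression coefficient and on the total are proved here in this generality. Their result on the distribution function is false in this generality, as shown in Proposition \ref{prop:counter}. We characterize the rules for choosing directions under which it is true, and we show that they include two broad classes of implementations. Nothing is added to their assumptions on the design, the response mechanism or the model, and absolute continuity of the error distribution is relaxed to continuity. \\

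\noindent The tools have precedents. The averaged distribution function is a weighted form of the estimator of Chambers and Dunstan (1986), and bracketing by monotonicity is a classical way to deal with estimated residuals. Chauvet (2014) used the orthogonality of martingale increments to prove consistency under the cube method when each step affects few units. His bound is proportional to the number of steps, which is too large here. We compare instead with the sum of the individual variances, as is done in randomized rounding (Bansal, 2019). The use of a random direction in a subspace of large dimension is familiar from Lovett and Meka (2015). \\

\noindent Section \ref{sec:frame} fixes the notation. Section \ref{sec:imp} contains the model, the assumptions and the result on the regression coefficient. The imputation method and the main results are given in Section \ref{sec:bal}, and Section \ref{sec:conc} concludes. The proofs of the propositions are in the Appendix.

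\section{Finite population framework} \label{sec:frame}

\noindent A variable $y$ is defined on a population $U$ of $N$ units. The parameters to be estimated are
\[
t_y=\sum_{k\in U}y_k \qquad\textrm{and}\qquad F_N(t)=\frac1N\sum_{k\in U}1(y_k\le t).
\]
A sample $S$ of fixed size $n$ is drawn, with inclusion probabilities $\pi_k$ and joint inclusion probabilities $\pi_{kl}$, so that $\sum_{k\in U}\pi_k=n$. We write $d_k=1/\pi_k$ and $\hat N=\sum_{k\in S}d_k$. Limits are taken along a sequence of populations and designs with $n\to\infty$, as in Isaki and Fuller (1982).

\section{Imputed estimators} \label{sec:imp}

\noindent The sample splits into a set $S_r$ of $n_r$ respondents and a set $S_m$ of $n_m$ non-respondents. Given $S$, the units respond independently, unit $k$ with probability $\phi_k$. Let $y_k^*$ be the imputed value for $k\in S_m$, and put $y_k^*=y_k$ for $k\in S_r$. The imputed estimators are
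\[
\hat t_{yI}=\sum_{k\in S}d_ky_k^* \qquad\textrm{and}\qquad \hat F_I(t)=\frac1{\hat N}\sum_{k\in S}d_k1(y_k^*\le t).
\]

\subsection{Imputation model}

\noindent Throughout the paper, the data follow the model
\begin{equation} \label{model}
y_k=z_k^\top\beta+v_k^{1/2}\epsilon_k ,
\end{equation}
where the $\epsilon_k$ are independent with distribution function $F_\epsilon$, mean $0$ and variance $\sigma^2<\infty$. Neither $\beta\in\mathbb R^K$ nor $F_\epsilon$ depends on $n$. The auxiliary and design variables are treated as fixed. The design is non-informative and the data are missing at random, so that $(\epsilon_k)_{k\in U}$ is independent of $(S,S_r)$. The symbols $E$ and $V$ refer to all the sources of randomness, while $E_I$ and $V_I$ refer to the imputation alone, given $(y_k)_{k\in U}$, $S$ and $S_r$.

\subsection{Imputation mechanism}

\noindent Let the $\omega_k$ be non-random imputation weights, and let
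\[
\hat G_r=\frac1N\sum_{k\in S_r}\omega_kv_k^{-1}z_kz_k^\top,\qquad
G=E(\hat G_r)=\frac1N\sum_{k\in U}\pi_k\phi_k\omega_kv_k^{-1}z_kz_k^\top .
\]
For a fixed $a>0$, the matrix $\hat G_{ar}$ has the same eigenvectors as $\hat G_r$, each eigenvalue $\eta$ being replaced by $\max(\eta,a)$ (Cardot et al., 2013). The regularized coefficient is
\[
\hat B_{ar}=\hat G_{ar}^{-1}\,\frac1N\sum_{k\in S_r}\omega_kv_k^{-1}z_ky_k .
\]
A respondent $l$ has residual $e_l=v_l^{-1/2}(y_l-z_l^\top\hat B_{ar})$ and donor probability $\tilde\omega_l=\omega_l/\sum_{j\in S_r}\omega_j$. A missing value is replaced by $y_k^*=z_k^\top\hat B_{ar}+v_k^{1/2}\epsilon_k^*$, where $\epsilon_k^*$ is built from the $e_l$ in Section \ref{ssec:method}. If there is no respondent, empty sums are zero and $y_k^*=0$.

\subsection{Consistency of the regularized estimator}

\noindent The assumptions are those of Chauvet and Do Paco (2016). For some positive constants $C_1,\ldots,C_9$ and all $k\ne l$ in $U$:
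\begin{itemize}
\item[] H1: $C_1\le N\pi_k/n\le C_2$.
\item[] H2: $|\pi_{kl}-\pi_k\pi_l|\le C_3\pi_k\pi_l/n$.
\item[] H3: $\phi_k\ge C_4$.
\item[] H4: $C_5\le n\omega_k/N\le C_6$.
\item[] H5: $C_7\le v_k\le C_8$, $\|z_k\|\le C_9$, and $G$ is invertible with $\|G^{-1}\|\le 1/a$.
\end{itemize}
The norm is Euclidean for vectors and spectral for matrices. The letter $C$ stands for a constant which may change from line to line, and which depends only on $C_1,\ldots,C_9$, $a$, $K$, $\beta$ and $\sigma$.

\begin{prop} \label{prop:beta}
Under (H1)--(H5), $E\|\hat B_{ar}-\beta\|^2\le C/n$.
\end{prop}

\section{Balanced random imputation} \label{sec:bal}

\subsection{Exact balanced random imputation} \label{ssec:method}

\noindent Consider a table with a row for each $k\in S_m$, a column for each $l\in S_r$, and entries $\psi_{kl}=\tilde\omega_l$. The flight phase, recalled in Appendix \ref{app:flight}, turns it into a random table $\tilde I$ with entries in $[0,1]$ such that $E_I(\tilde I)=\psi$ and
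\begin{eqnarray}
\sum_{k\in S_m}\sum_{l\in S_r}d_kv_k^{1/2}e_l\,(\tilde I_{kl}-\psi_{kl}) &=& 0, \label{bal:tot}\\
\sum_{l\in S_r}\tilde I_{kl} &=& 1 \qquad (k\in S_m). \label{bal:row}
\end{eqnarray}
The imputed residuals are $\epsilon_k^*=\sum_{l\in S_r}\tilde I_{kl}e_l$. \\

\noindent A cell is \emph{pending} while its entry lies in $(0,1)$, and a row is pending if it has a pending cell. A \emph{direction} is a non-zero table $u$, supported on the pending cells, such that
\begin{equation} \label{dir}
\sum_{k,l}d_kv_k^{1/2}e_lu_{kl}=0 \qquad\textrm{and}\qquad \sum_lu_{kl}=0\quad(k\in S_m).
\end{equation}
Each step of the flight phase moves along a direction, until none is left. Since the row sums equal $1$, a pending row has at least two pending cells. On two such cells in each of two rows, (\ref{dir}) is a system of three equations in four unknowns, which has a non-zero solution. Hence
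\begin{equation} \label{onerow}
\textrm{at most one row of $\tilde I$ is pending.}
\end{equation}

\subsection{Choice of the directions} \label{ssec:dir}

\noindent An implementation has to say which direction is taken. The rule may depend on the data, on the previous steps and on additional randomization. We single out two classes of rules.
\begin{itemize}
\item[] D1: Each direction is non-zero in at most $b$ rows, where $b\ge1$ is non-random and $b=o(n)$. The directions are otherwise arbitrary.
\item[] D2: At each step, a set $W$ of pending cells supporting some direction is chosen in any way. Then $u$ is drawn uniformly from the unit sphere of the space of solutions of (\ref{dir}) supported on $W$.
\end{itemize}
The four-cell argument above shows that (D1) can always be met with $b=2$, and that any direction of minimal support involves at most two rows. The flight phase of Hasler and Till\'e (2014), which treats the rows separately and then merges them one at a time, also has $b=2$, because each merger leaves at most one pending row. The class (D2) contains the general flight phase and the fast flight phase of Chauvet and Till\'e (2006), when the direction is the orthogonal projection of a standard Gaussian vector. In the first case $W$ consists of all the pending cells, and in the second of the first $n_m+2$ of them (or all of them, if there are fewer).

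\subsection{Properties of balanced random imputation}

\noindent The total is consistent whatever the implementation.

\begin{prop} \label{prop:total}
Assume (H1)--(H5). For any choice of directions, and whether or not the constraints (\ref{bal:row}) are imposed, $V_I(\hat t_{yI})=0$ and
\[
E\big[\{N^{-1}(\hat t_{yI}-t_y)\}^2\big]\le C/n .
\]
\end{prop}

\noindent Let $\rho(s)=\sup_x\{F_\epsilon(x+s)-F_\epsilon(x)\}$. A continuous distribution function is uniformly continuous, so $\rho(s)\to0$ as $s\downarrow0$ when $F_\epsilon$ is continuous.

\begin{prop} \label{prop:df}
Assume (H1)--(H5), let $F_\epsilon$ be continuous, and let both (\ref{bal:tot}) and (\ref{bal:row}) be imposed.
\begin{itemize}
\item[(i)] For any choice of directions and any $t$,
\begin{equation} \label{df:mean}
E\big|E_I\{\hat F_I(t)\}-F_N(t)\big|\le Cn^{-1/2}+\rho(n^{-1/4}).
\end{equation}
Consequently,
\begin{equation} \label{df:cons}
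E\big|\hat F_I(t)-F_N(t)\big|=o(1)
\end{equation}
if and only if $E[V_I\{\hat F_I(t)\}]=o(1)$.
\item[(ii)] For $n\ge2$, the variance $V_I\{\hat F_I(t)\}$ is at most $Cb/n$ under (D1), and at most $C(\log n)/n$ under (D2). In both cases, (\ref{df:cons}) holds uniformly in $t$.
\end{itemize}
\end{prop}

\noindent Proposition 3 of Chauvet and Do Paco (2016) asserts (\ref{df:cons}) with no condition on the directions. The next result shows that some condition is needed. It concerns the flight phase as described in their Appendix A; we make no claim about Theorem 2 of Chauvet et al.\ (2011) under its own hypotheses.

\begin{prop} \label{prop:counter}
There exist a setting satisfying (H1)--(H5), with $F_\epsilon$ absolutely continuous, and a rule for choosing directions which satisfy (\ref{dir}), such that
\[
\liminf_{n\to\infty}E\big|\hat F_I(-1/2)-F_N(-1/2)\big|\ge 1/64 .
\]
Also, in Proposition \ref{prop:df}, the condition $b=o(n)$ cannot be replaced by $b\le cn$ for any fixed $c>0$.
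\end{prop}

\section{Final remarks} \label{sec:conc}

\noindent The proof separates the roles of the ingredients of the method. The constraint (\ref{bal:tot}) makes the imputed total equal to its imputation mean. The constraints (\ref{bal:row}) give a single donor to all the non-respondents but at most one, so that the distribution is correct on average. The choice of the directions prevents the non-respondents from all receiving the same few donors. \\

\noindent For an implementation outside (D1) and (D2), such as one relying on a kernel vector of large support returned by a numerical routine, the variance condition in Proposition \ref{prop:df}(i) has to be checked. Working on two rows at a time avoids the question and keeps the balancing exact. We have not studied variance estimation or limiting distributions.

\section*{References}

\begin{description}
\item Ball, K. (1997). An elementary introduction to modern convex geometry. In {\em Flavors of Geometry}, MSRI Publications {\bf 31}, 1--58.
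\item Bansal, N. (2019). On a generalization of iterated and randomized rounding. {\em Proceedings of the 51st ACM Symposium on Theory of Computing}; arXiv:1811.01597.
\item Cardot, H., Goga, C. and Lardin, P. (2013). Uniform convergence and asymptotic confidence bands for model-assisted estimators of the mean of sampled functional data. {\em Electronic Journal of Statistics}, {\bf 7}, 562--596.
\item Chambers, R.L. and Dunstan, R. (1986). Estimating distribution functions from survey data. {\em Biometrika}, {\bf 73}, 597--604.
\item Chauvet, G. (2014). A note on the consistency of the Narain-Horvitz-Thompson estimator. arXiv:1412.2887.
\item Chauvet, G., Deville, J.-C. and Haziza, D. (2011). On balanced random imputation in surveys. {\em Biometrika}, {\bf 98}, 459--471.
\item Chauvet, G. and Do Paco, W. (2016). Exact balanced random imputation for sample survey data. arXiv:1608.04867.
\item Chauvet, G. and Till\'e, Y. (2006). A fast algorithm for balanced sampling. {\em Computational Statistics}, {\bf 21}, 53--62.
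\item Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. {\em Biometrika}, {\bf 91}, 893--912.
\item Gelein, B. and Chauvet, G. (2019). Preserving the distribution function in surveys in case of imputation for zero inflated data. arXiv:1809.08872.
\item Hasler, C. and Till\'e, Y. (2014). Fast balanced sampling for highly stratified population. {\em Computational Statistics and Data Analysis}, {\bf 74}, 81--94.
\item Isaki, C.T. and Fuller, W.A. (1982). Survey design under the regression superpopulation model. {\em Journal of the American Statistical Association}, {\bf 77}, 89--96.
\item Kalton, G. and Kish, L. (1984). Some efficient random imputation methods. {\em Communications in Statistics -- Theory and Methods}, {\bf 13}, 1919--1939.
\item Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. {\em SIAM Journal on Computing}, {\bf 44}, 1573--1582.
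\end{description}

\appendix

\section{Flight phase of the cube method} \label{app:flight}

\noindent Start from $\psi(0)=\psi$. Given $\psi(j)$, choose a direction $u$ if one exists, and let $[-\lambda_2,\lambda_1]$ be the interval of those $\lambda$ for which $\psi(j)+\lambda u$ has all its entries in $[0,1]$. Put $\psi(j+1)=\psi(j)+\delta(j)$, where $\delta(j)=\lambda_1u$ with probability $\lambda_2/(\lambda_1+\lambda_2)$, and $\delta(j)=-\lambda_2u$ otherwise. If there is no direction, put $\delta(j)=0$. \\

\noindent Under $E_I$, the sequence $\psi(j)$ is a bounded martingale. It satisfies the balancing constraints at all times, and each move settles at least one pending cell for good. It is therefore constant after at most $n_mn_r\le n^2$ steps, and $\tilde I$ is its final value.

\section{Proof of Proposition \ref{prop:beta}}

\begin{lem} \label{lem:design}
If the $c_k$ are non-random with $|c_k|\le M$, then $n^{-1}\sum_{k\in S}c_k$ and $n^{-1}\sum_{k\in S_r}c_k$ both have variance at most $(1+C_3)M^2/n$.
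\end{lem}

\begin{proof}
For either set, the membership indicator of $k$ has variance at most $\pi_k$. By (H2), those of $k\neq l$ have covariance at most $C_3\pi_k\pi_l/n$ in absolute value. Add these bounds, using $\sum_{k\in U}\pi_k=n$.
\end{proof}

\noindent Applied to each entry of $\hat G_r$, the lemma gives $E\|\hat G_r-G\|^2\le C/n$. If $x$ is a unit eigenvector of $\hat G_r$ with eigenvalue $\eta$, then (H5) gives $a-\eta\le x^\top(G-\hat G_r)x$. Hence $\|\hat G_{ar}-\hat G_r\|\le\|G-\hat G_r\|$. Now
\[
\hat G_{ar}(\hat B_{ar}-\beta)=(\hat G_r-\hat G_{ar})\beta+\frac1N\sum_{k\in S_r}\omega_kv_k^{-1/2}z_k\epsilon_k .
\]
We have just seen that the first term on the right has mean square at most $C/n$. So has the second, since given $S_r$ it is a sum of at most $n$ independent centred vectors, each with mean square at most $C/n^2$. The result follows from $\|\hat G_{ar}^{-1}\|\le1/a$. \qed

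\section{Proof of Proposition \ref{prop:total}}

\noindent Let each respondent be its own donor, by setting $\psi_{kl}=\tilde I_{kl}=1(k=l)$ for $k,l\in S_r$. For $k\in S$ and $l\in S_r$, the value that $l$ would give to $k$, and its counterpart with the true coefficient, are
\[
y_{kl}=z_k^\top\hat B_{ar}+v_k^{1/2}e_l \qquad\textrm{and}\qquad y^0_{kl}=z_k^\top\beta+v_k^{1/2}\epsilon_l .
\]
Note that $y_{kk}=y_k$. Since $y_{kl}-y_{kl}^0=\{z_k-(v_k/v_l)^{1/2}z_l\}^\top(\hat B_{ar}-\beta)$, Proposition \ref{prop:beta} shows that
\begin{equation} \label{shift}
R=\max_{k,l}|y_{kl}-y^0_{kl}| \qquad\textrm{satisfies}\qquad E(R^2)\le C/n,
\end{equation}
where $R=0$ if $n_r=0$. For a non-random measurable function $h$, put
\[
T(h)=\frac1N\sum_{l\in S_r}\sum_{k\in S}d_k\psi_{kl}\,h(y^0_{kl}) \qquad\textrm{and}\qquad \mu(h)=\frac1N\sum_{k\in U}E\{h(y_k)\}.
\]
The next lemma serves for both the total and the distribution function.

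\begin{lem} \label{lem:donor}
If $E\{h(y_k)^2\}\le M^2$ for all $k\in U$, then $E[\{T(h)-\mu(h)\}^2]\le CM^2/n$.
\end{lem}

\begin{proof}
Condition on $(S,S_r)$, and suppose first that $n_r\ge1$. The rows of $\psi$ sum to $1$ and $y^0_{kl}$ has the law of $y_k$, so the conditional mean of $T(h)$ is
\[
m_S=\frac1N\sum_{k\in S}d_kE\{h(y_k)\}.
\]
The term of $T(h)$ indexed by $l$ is a function of $\epsilon_l$ alone, so these $n_r$ terms are independent. By Minkowski's inequality, (H1) and (H4), each has standard deviation at most
\[
\frac MN\sum_{k\in S}d_k\psi_{kl}\le\frac{M(1+n_m\tilde\omega_l)}{C_1n}\le\frac{CM}{n_r}.
\]
Therefore $E[\{T(h)-m_S\}^2\mid S,S_r]\le CM^2/(1+n_r)$. This is also true when $n_r=0$, since then $T(h)=0$ and $|m_S|\le M/C_1$. By (H3),
\begin{equation} \label{nr}
E\Big(\frac1{1+n_r}\Big)=\int_0^1E\{(1-s)^{n_r}\}\,ds\le\int_0^1(1-C_4s)^n\,ds\le\frac1{C_4n}.
\end{equation}
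Finally, $m_S$ has mean $\mu(h)$, and variance at most $CM^2/n$ by Lemma \ref{lem:design}.
\end{proof}

\noindent By (\ref{bal:tot}), we have $\hat t_{yI}=\sum_{l\in S_r}\sum_{k\in S}d_k\psi_{kl}y_{kl}$, which has no imputation variance. With $h(y)=y$, it follows that
\[
N^{-1}|\hat t_{yI}-t_y|\le R/C_1+|T(h)-\mu(h)|+|\mu(h)-t_y/N| .
\]
Each of the three terms has mean square at most $C/n$: the first by (\ref{shift}), the second by Lemma \ref{lem:donor}, and the third by the independence of the $y_k$. \qed

\section{Proof of Proposition \ref{prop:df}}

\noindent Fix $t$. By (H1), all the weights $d_k/\hat N$ are at most $\gamma=C_2/(C_1n)$. Put
\[
g_{kl}=\frac{d_k}{\hat N}1(y_{kl}\le t)\in[0,\gamma] \qquad\textrm{and}\qquad L=\sum_{k\in S}\sum_{l\in S_r}g_{kl}\tilde I_{kl}\in[0,1].
\]
When $n_r\ge1$, a row which is not pending selects one donor, and contributes equally to $L$ and to $\hat F_I(t)$. Thus (\ref{onerow}) gives
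\begin{equation} \label{lin}
|\hat F_I(t)-L|\le\gamma .
\end{equation}

\noindent {\bf Part (i).} Let $\xi=C_7^{1/2}n^{-1/4}$ and $h_s(y)=1(y\le s)$. By (\ref{shift}), (\ref{nr}) and Markov's inequality, the event $\{n_r\ge1,\ R\le\xi\}$ fails with probability at most $Cn^{-1/2}$. On this event, since $E_I(\tilde I)=\psi$,
\[
T(h_{t-\xi})\le\frac{\hat N}{N}E_I(L)\le T(h_{t+\xi}).
\]
By (\ref{model}) and (H5), $|\mu(h_{t\pm\xi})-\mu(h_t)|\le\rho(n^{-1/4})$. Hence, on the same event,
\begin{eqnarray*}
\big|E_I\{\hat F_I(t)\}-F_N(t)\big| &\le& \gamma+\rho(n^{-1/4})+|\hat N/N-1|\\
&&+\ \sum_{\pm}|T(h_{t\pm\xi})-\mu(h_{t\pm\xi})|+|\mu(h_t)-F_N(t)| .
\end{eqnarray*}
The random terms on the right have expectation at most $Cn^{-1/2}$, by Lemma \ref{lem:design}, Lemma \ref{lem:donor} and the independence of the $y_k$, respectively. Outside the event, the left-hand side is at most $1$. This proves (\ref{df:mean}). \\

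\noindent It follows that (\ref{df:cons}) is equivalent to $E|Z|\to0$, where $Z=\hat F_I(t)-E_I\{\hat F_I(t)\}$. Since $|Z|\le1$, this is equivalent to $E(Z^2)\to0$, which is the stated condition. \\

\noindent {\bf Part (ii), under (D1).} There is no imputation variance if $n_r=0$. Otherwise, (\ref{lin}) gives $V_I\{\hat F_I(t)\}\le2V_I(L)+2\gamma^2$, so in both cases of (ii) it suffices to bound $V_I(L)$. For $k\in S_m$, the martingale $\sum_lg_{kl}\psi_{kl}(j)$ stays in $[0,\gamma]$. Its increments $\Delta_k(j)$ are orthogonal, so that $\sum_jE_I\{\Delta_k(j)^2\}\le\gamma^2$. At each step, at most $b$ of the $\Delta_k(j)$ are non-zero. By orthogonality and the Cauchy--Schwarz inequality,
\[
V_I(L)=\sum_jE_I\Big[\Big\{\sum_{k\in S_m}\Delta_k(j)\Big\}^2\Big]\le b\sum_{k\in S_m}\sum_jE_I\{\Delta_k(j)^2\}\le bn\gamma^2\le\frac{Cb}{n}.
\]

\noindent {\bf Part (ii), under (D2).} We use the standard bound on spherical caps (Ball, 1997, Lemma 2.2): if $u$ is uniform on the unit sphere of $\mathbb R^D$ and $\|x\|\le1$, then $\Pr(|x^\top u|>s)\le2e^{-Ds^2/2}$ for $s\geq0$. \\

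\noindent View the tables as vectors indexed by $S_m\times S_r$, and condition on the past and on $W$. A cell of $W$ which is alone in its row is zero in every solution of (\ref{dir}) supported on $W$, and we discard it. Then $W$ meets at most $|W|/2$ rows, so the space of solutions has dimension $D\ge\max(1,|W|/2-1)\ge|W|/4$. The projection of $g$ on this space has squared norm at most $|W|\gamma^2\le4D\gamma^2$. The cap bound gives
\[
\Pr\{(g^\top u)^2>24\gamma^2\log n\}\le2n^{-3}.
\]
The increment $\delta(j)$ is a multiple of $u$, and $|g^\top\delta(j)|\le1$ because $g^\top\psi(j)$ stays in $[0,1]$. Moreover, $\sum_jE_I\|\delta(j)\|^2\le E_I\|\tilde I\|^2\le n$ by orthogonality and (\ref{bal:row}). Summing over at most $n^2$ steps, we get
\[
V_I(L)=\sum_jE_I[\{g^\top\delta(j)\}^2]\le24\gamma^2(\log n)\sum_jE_I\|\delta(j)\|^2+\frac2n\le\frac{C\log n}{n}.
\]
None of the bounds depends on $t$, and $E|Z|\le\{E(Z^2)\}^{1/2}$, so (\ref{df:cons}) is uniform in $t$ in both cases. \qed

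\section{Proof of Proposition \ref{prop:counter}}

\noindent Take simple random sampling without replacement, $z_k=v_k=1$, $\beta=0$, $\phi_k=1/2$, $\omega_k=N/n$, $a=1/4$, and errors uniform on $[-1,1]$. Then $G=1/2$ and (H1)--(H5) hold. We disregard the event $n_r\in\{0,n\}$, of probability $2^{1-n}$. The imputed values are $y_k^*=\sum_l\tilde I_{kl}y_l$. \\

\noindent All the rows $k\in S_m$ start equal, and we move them together. As long as the common row has three pending entries, choose a non-zero vector $(u_l)$ supported on them with $\sum_lu_l=\sum_lu_le_l=0$, and take $u_{kl}=u_l$ for every $k\in S_m$. This satisfies (\ref{dir}). We arrive at a common row $Q$ with at most two non-zero entries, such that $E_I(Q_l)=1/n_r$ and $\sum_lQ_ly_l=\bar y_r$, the mean of the respondents. Finish the flight phase in any way. Zero entries never move, so each imputed value is a convex combination of the values of the donors retained in $Q$. \\

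\noindent Let $A$ be the event that a retained donor has its value in $J=(-1/2,-1/4)$. Then
\[
\Pr(A)\ge E\Big\{\sum_{l\in S_r}Q_l1(y_l\in J)\Big\}=\frac18-o(1).
\]
Also, $\bar y_r>-1/4$ with probability tending to $1$. When both events occur, the other retained donor has a value above $\bar y_r$, so all the imputed values exceed $-1/2$ and
\[
\hat F_I(-1/2)=\frac1n\sum_{k\in S_r}1(y_k\le-1/2).
\]
The right-hand side tends to $1/8$ in probability, whereas $F_N(-1/2)$ tends to $1/4$. This gives the lower bound $1/8\times1/8$. \\

\noindent For the last assertion, we may suppose $c<1/2$. Move only the first $\min(n_m,\lfloor cn\rfloor)$ rows together, and finish with directions involving at most two rows. By (\ref{onerow}), all but at most one of these non-respondents receive one of two values. With probability tending to $1$, $\hat F_I$ therefore has a jump of size at least $c/2-o(1)$ in $(-1,1)$. Take a finite grid from $-1$ to $1$ with mesh at most $c/2$. If (\ref{df:cons}) held at each grid point, the increments of $\hat F_I$ between consecutive grid points would converge in probability to limits no greater than $c/4$, which is a contradiction. \qed

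\end{document}
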